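\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\par\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\cJ}{\mathcal{J}}

\title{Containing Localized Outbreaks in Social Networks:\\
A Dichotomy for Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao added marketing to the threshold model of diffusion and left the computational complexity of their model open. This paper determines that complexity on every minor-closed class of networks, for positive integer thresholds and integer influence values written in unary. The main result concerns outbreaks in which the initial adopters form a bounded number of connected groups. Whether a budget suffices to keep such an outbreak away from a given agent can be decided in polynomial time on planar networks, and on every minor-closed class that omits an apex graph. On all other minor-closed classes this question is NP-complete. For promotional marketing, and for prevention with an unbounded number of groups, hardness begins already with planar networks.
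\end{abstract}

\section{Introduction}

\subsection{Marketing in the Threshold Model}

In the model of Naumov and Tao~\cite{nt}, agent $u$ has influence $w(u,v)$ on agent $v$, and each agent $v$ has a threshold $\theta(v)$ and a propensity $\lambda(v)$. A campaign spends $s(v)\ge 0$ on agent $v$. This agent adopts the product as soon as the set $S$ of earlier adopters satisfies
\begin{equation}\label{adopt}
\lambda(v)\cdot s(v)+\sum_{u\in S}w(u,v)\ge\theta(v).
\end{equation}
They study two relations between a set $A$ of initial adopters and a set $B$ of targets. The promotional relation, written here as $A\rhd^+_p B$, says that {\em some} campaign of cost at most $p$ makes all of $B$ adopt. The preventive relation $A\rhd^-_p B$ says that all of $B$ adopts under {\em every} such campaign. They axiomatize the properties that these relations have in all networks, and they close by proposing a study of computational complexity. That is the question a planner faces: is this budget enough in this network?

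If one adopting neighbor always suffices and each agent can be blocked at a fixed price, then prevention is a minimum cut problem. With higher thresholds, an agent can withstand either of two neighbors but not both. The cost of a cut is then not submodular. In the plane a minimal cut is still a cycle of the dual graph, but its cost does not add up along the cycle, because distant stretches of the cycle can press on the same agent.

\subsection{Localized Outbreaks}

We show that an exact polynomial algorithm nevertheless exists if the outbreak starts in few places, no matter how far it can spread. We also identify the minor-closed classes on which this is so.

Throughout the paper, thresholds are positive integers, influence values are non-negative integers written in unary, and propensities and budgets are rational. The {\em graph} of a network joins two agents if either has positive influence on the other. An {\em apex graph} is a graph that can be made planar by deleting at most one vertex.

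\begin{theorem}\label{main}
Fix a minor-closed class $\mathcal{C}$ and an integer $k\ge1$. Consider the problem of deciding $A\rhd^-_pB$ in networks whose graph is in $\mathcal{C}$, where $A$ induces at most $k$ connected components.
\begin{enumerate}
\item If $\mathcal{C}$ omits some apex graph, then the problem is solvable in polynomial time.
\item Otherwise, it is coNP-complete, even if $|A|=|B|=1$.
\end{enumerate}
\end{theorem}

On planar networks the degree of the polynomial is $O(\sqrt{k})$, see Theorem~\ref{surface algorithm}. The algorithm allows the price of protecting an agent to be any non-decreasing function of the pressure on that agent, provided that no pressure costs nothing. Thus, it also covers immunization at fixed prices.

The table gives the whole classification. The bold entry is the main contribution. The other entries follow by standard methods.
\begin{center}\small
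\begin{tabular}{l|ccc}
minor-closed class & $\rhd^-$, fixed $k$ & $\rhd^-$, any $A$ & $\rhd^+$\\\hline
omits a planar graph & P & P & P\\
has all planar, not all apex graphs & {\bf P} & coNP-complete & NP-complete\\
has all apex graphs & coNP-complete & coNP-complete & NP-complete
\end{tabular}
\end{center}
Both conventions on the numbers matter. An agent with a non-positive threshold can start an outbreak of its own. With influence values in binary, two agents joined by many paths of length two encode the knapsack problem.

\subsection{Related Work}

The promotional problem is a form of target set selection. The latter is polynomial for bounded treewidth~\cite{bhln} and NP-hard on planar graphs~\cite{er,dks}. Como, Fagnani, and Durand~\cite{cfd} give a recent general treatment of promotional interventions. Keiler et al.~\cite{klmss} found a dichotomy at the apex graphs for a different question, the maximum activation time.

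On the preventive side, Cordasco, Gargano, and Rescigno~\cite{cgr} study immunization under parameters such as treewidth. The closest work is by Mehta and Reichman~\cite{mr}, who give exact algorithms for stopping contagion on planar graphs. Their running time is exponential in the square root of the number of agents that the outbreak can reach. We know of no earlier polynomial algorithm for planar networks with arbitrary thresholds, even with one initial adopter and one target.

Our algorithm searches for a derivation in a small logical system. Its formulas describe partial solutions, and it remains sound when partial solutions overlap. The main work is to list in advance polynomially many formulas that suffice for an optimal solution. To do this, we cut the set of non-adopters into paths and subtrees of one fixed spanning forest, each close to the adopters. After the pieces and the groups of adopters are contracted, a graph of bounded treewidth remains.

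Several ingredients have precedents. Dynamic programming over a list that captures an unknown decomposition is used by Bouchitt\'e and Todinca~\cite{bt} and by Marx and Pilipczuk~\cite{mp}. Biedl et al.~\cite{bcflr} let partial solutions overlap in a geometric enclosure problem. Certifying non-adoption by a set whose members shield one another is the idea behind Morris's cohesive sets~\cite{morris} and the Lighthouse principle of Azimipour and Naumov~\cite{an}.

Section~\ref{networks} restates prevention as a cut problem. Section~\ref{logic} presents the logical system and the algorithm. Section~\ref{surfaces} treats planar networks and networks on surfaces. Section~\ref{apex} proves the first part of Theorem~\ref{main}, using an algorithmic structure theorem of Dvo\v{r}\'ak and Thomas~\cite{dt}. Section~\ref{remaining} fills in the rest of the table, and Section~\ref{conclusion} lists open questions.

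\section{Social Networks}\label{networks}

The first two definitions are those of~\cite{nt}, with our conventions on numbers.

\begin{definition}
A social network is a tuple $N=(V,w,\lambda,\theta)$, where $V$ is a set of $n$ agents, $w:V^2\to\mathbb{Z}_{\ge0}$, $\lambda:V\to\mathbb{Q}$, and $\theta:V\to\mathbb{Z}_{>0}$.
\end{definition}
We write $G$ for the simple undirected graph of $N$ and put $L=2+\max_v\sum_u w(u,v)$. A spending function $s$ maps $V$ to non-negative reals, and $\|s\|=\sum_v s(v)$. The set $A^*_s$ of eventual adopters is the least set $S\supseteq A$ that contains every agent $v$ satisfying~(\ref{adopt}).

\begin{definition}
$N\vDash A\rhd^+_pB$ if $B\subseteq A^*_s$ for some $s$ with $\|s\|\le p$. Similarly, $N\vDash A\rhd^-_pB$ if $B\subseteq A^*_s$ for all $s$ with $\|s\|\le p$.
\end{definition}
Note that $A\rhd^-_pB$ holds exactly when $A\rhd^-_pb$ holds for each $b\in B\setminus A$. Thus, for prevention it is enough to consider a single target $b\notin A$. We solve the following more general problem.

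\begin{definition}\label{containment}
An instance of {\em containment} consists of $V$, $w$, $A$, $b$, and, for each agent $v$, a table of a non-decreasing function $c_v:\{0,\dots,L\}\to\mathbb{Q}_{\ge0}\cup\{\infty\}$ with $c_v(0)=0$. A {\em shelter} is a set $U\subseteq V\setminus A$ that contains $b$. The task is to minimize, over all shelters, the cost
$$
\sum_{v\in U}c_v(\pi_U(v)),\qquad\mbox{where }\ \pi_U(v)=\sum_{u\notin U}w(u,v).
$$
\end{definition}
We call $\pi_U(v)$ the {\em pressure} on $v$. For $x>L$, let $c_v(x)=c_v(L)$.

\begin{lemma}\label{reduction}
Given $N$ and $p\ge0$, one can compute in polynomial time functions $c_v$ such that $N\nvDash A\rhd^-_pb$ if and only if some shelter costs at most $p$.
\end{lemma}
\begin{proof}
Let $D$ be a positive common denominator of $p$ and of the numbers $1/\lambda(v)$ with $\lambda(v)<0$. Put
$$
c_v(x)=\begin{cases}
0,&\mbox{if $x<\theta(v)$},\\
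\dfrac{x-\theta(v)}{|\lambda(v)|}+\dfrac1{nD},&\mbox{if $x\ge\theta(v)$ and $\lambda(v)<0$},\\
\infty,&\mbox{otherwise.}
\end{cases}
$$
$(\Leftarrow)$ Let shelter $U$ cost at most $p$. Spend $c_v(\pi_U(v))$ on each $v\in U$ and nothing elsewhere. No member of $U$ satisfies~(\ref{adopt}) for $S=V\setminus U$. Hence, $A^*_s\subseteq V\setminus U$ and $b\notin A^*_s$.

\noindent$(\Rightarrow)$ Let $\|s\|\le p$ and $b\notin A^*_s$. Take $U=V\setminus A^*_s$, and let $Y$ be the set of all $v\in U$ with $\pi_U(v)\ge\theta(v)$. If $Y$ is empty, then $U$ costs nothing. Otherwise, since~(\ref{adopt}) fails on $U$, each $v\in Y$ has $\lambda(v)<0$ and $s(v)>(\pi_U(v)-\theta(v))/|\lambda(v)|$. The sum of these fractions is a multiple of $1/D$ that is smaller than $p$. Therefore, $U$ costs at most $p-1/D+|Y|/(nD)\le p$.
\end{proof}

The bound on the number of outbreaks enters through the next lemma.

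\begin{lemma}\label{few components}
If $G[A]$ has at most $k$ components, then there is an optimal shelter $U$ such that $G-U$ has at most $k$ components.
\end{lemma}
\begin{proof}
Take an optimal shelter and add to it every component of its complement that misses $A$. The new members are under no pressure, and the pressure on the old members does not grow.
\end{proof}

\section{Logic of Containment}\label{logic}

Fix an instance of containment. We assume that $b$ is not isolated in $G$, since otherwise $\{b\}$ is a shelter of cost zero.

\subsection{Syntax and Semantics}

A {\em dart} of a graph is an ordered pair $(u,v)$ of adjacent vertices, and $v$ is its {\em head}. For a set $J$ of darts, $\hd(J)$ is the set of their heads. A head $v$ is {\em complete} in $J$ if $J$ contains all darts with head $v$.

A {\em formula} has the form $[J,x,P]_p$, where $J$ is a set of darts of $G$, $x:V\to\mathbb{Z}_{\ge0}$, $P\subseteq\{b\}$, and $p\in[0,\infty]$. Informally, it describes a partial shelter in which all agents except the heads of $J$ are paid for. For the heads, only the pressure along $J$ has been examined so far.

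\begin{definition}\label{sat}
Formula $[J,x,P]_p$ is {\em true} if it has a {\em witness}, that is, a set $U$ such that
\begin{enumerate}
\item $\hd(J)\cup P\subseteq U\subseteq V\setminus A$,
\item $\sum_{u\notin U:\,(u,v)\in J}w(u,v)\le x(v)$ for each agent $v$,
\item $\sum_{v\in U\setminus\hd(J)}c_v(\pi_U(v))\le p$.
\end{enumerate}
\end{definition}
In particular, a witness of $[\varnothing,0,\{b\}]_p$ is a shelter of cost at most $p$.

\subsection{Axioms}

The system has two axioms and two rules. Below, $uv$ is an edge of $G$ and $\mathbf{1}_v$ is the indicator function of agent $v$.
\begin{enumerate}
\item Exposure: $[\{(u,v)\},\,w(u,v)\mathbf{1}_v,\,\{v\}\cap\{b\}]_0$, where $v\notin A$.
\item Shield: $[\{(u,v),(v,u)\},\,0,\,\{u,v\}\cap\{b\}]_0$, where $u,v\notin A$.
\item Union: from $[J,x,P]_p$ and $[J',x',P']_{p'}$ infer $[J\cup J',x+x',P\cup P']_{p+p'}$.
\item Discharge: if head $v$ is complete in $J$, then from $[J,x,P]_p$ infer $[J',\,x-x(v)\mathbf{1}_v,\,P]_{p+c_v(x(v))}$, where $J'$ is $J$ without the darts with head $v$.
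\end{enumerate}
A {\em move} is an axiom or one application of Union, followed by Discharge of all complete heads.

\subsection{Example}

Let $G$ be the cycle $a,u,b,v$, with influence 1 between neighbors, and let $A=\{a\}$. Suppose that $c_u(1)=3$, $c_v(1)=5$, $c_b(1)=0$, and $c_b(2)=\infty$. Shelters $\{b,u\}$ and $\{b,v\}$ cost 3 and 5, while their intersection has infinite cost. Thus, the cost is not submodular.

From Exposure for $(a,u)$ and Shield for $ub$, one move gives $[\{(u,b)\},0,\{b\}]_3$. A second move, with Exposure for $(v,b)$, gives $[\varnothing,0,\{b\}]_3$.

\subsection{Soundness}

\begin{theorem}\label{soundness}
Every derivable formula is true. A witness of the conclusion of a rule is the union of witnesses of its premises.
\end{theorem}
\begin{proof}
The axioms have witnesses $\{v\}$ and $\{u,v\}$.

Let $U$ and $U'$ witness the premises of Union. Items 1 and 2 of Definition~\ref{sat} hold for $U\cup U'$ because $w$ is non-negative. An agent of $(U\cup U')\setminus\hd(J\cup J')$ belongs to $U\setminus\hd(J)$ or to $U'\setminus\hd(J')$. Passing to $U\cup U'$ does not increase the pressure on it. Since functions $c_v$ are non-negative and non-decreasing, item 3 follows.

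Let $U$ witness the premise of Discharge. Since $v$ is complete, item 2 says that $\pi_U(v)\le x(v)$. Hence, the one new term in item 3 is at most $c_v(x(v))$.
\end{proof}

\subsection{Completeness}

We need a form of completeness that controls which formulas occur in a derivation. The next two definitions apply to any graph and any set $R$ of its vertices. Let $E_R$ be the set of edges with at least one end in $R$.

\begin{definition}
A set $F\subseteq E_R$ {\em splits} a vertex $v\in R$ if some, but not all, of the edges at $v$ belong to $F$. The {\em border} $\partial_RF$ is the set of darts $(u,v)$ such that $uv\in F$ and $F$ splits $v$.
\end{definition}

\begin{definition}\label{capture}
A {\em hierarchy} on $E_R$ is a family of its subsets, called {\em clusters}, such that $E_R$ is a cluster and each cluster with at least two edges is a disjoint union of two non-empty clusters. For a set $M$ of vertices, a family $\cJ$ of sets of darts {\em $q$-captures} $(R,M)$ if there is a hierarchy on $E_R$ in which every cluster has its border in $\cJ$ and splits at most $q$ vertices of $M$.
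\end{definition}

For a shelter $U$ and a non-empty set $F\subseteq E_U$, define formula $\varphi_F=[\partial_UF,x,P]_p$ as follows. Value $x(v)$ is the sum of $w(u,v)$ over the darts $(u,v)\in\partial_UF$ with $u\notin U$. Set $P$ contains $b$ exactly when $b$ is an end of an edge of $F$. Number $p$ is the sum of $c_v(\pi_U(v))$ over the non-isolated agents $v\in U$ all of whose edges are in $F$.

\begin{lemma}\label{moves}
If $|F|=1$, then $\varphi_F$ is obtained by a move from an axiom. If $F$ is a disjoint union of non-empty sets $F_1$ and $F_2$, then $\varphi_F$ is obtained by a move from $\varphi_{F_1}$ and $\varphi_{F_2}$.
\end{lemma}
\begin{proof}
For a single edge, use Shield if both ends are in $U$ and Exposure otherwise. The move discharges exactly those ends in $U$ that have degree one.

For the second claim, consider a non-isolated agent $v\in U$.

\noindent{\em Case I:} all edges at $v$ are in $F_1$, or all are in $F_2$. Then $v$ is a head in neither premise, and exactly one premise includes its cost.

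\noindent{\em Case II:} all edges at $v$ are in $F$, and both $F_1$ and $F_2$ contain some. After Union, $v$ is complete and $x(v)=\pi_U(v)$. Discharge adds its cost.

\noindent{\em Case III:} some edge at $v$ is outside $F$. Then $\partial_UF_i$ contains every dart $(u,v)$ with $uv\in F_i$. After Union, $v$ has the darts and the value $x(v)$ required by $\varphi_F$, and it is not discharged.
\end{proof}

Let $\nb_G(W)$ denote a set $W$ together with all of its neighbors in $G$.

\begin{theorem}\label{search}
Suppose that a given family $\cJ$ $q$-captures $(U,\nb_G(V\setminus U))$ for some optimal shelter $U$. Then the optimal cost, and an optimal shelter if the cost is finite, can be computed in time polynomial in the input length, $|\cJ|$, and $(nL)^q$.
\end{theorem}
\begin{proof}
Keep a table indexed by the triples $(J,x,P)$ in which $J\in\cJ$ and $x$ has at most $q$ non-zero values, each at most $L$. For each triple, store the least $p$ for which $[J,x,P]_p$ has been derived so far, and a witness. First, make all moves from axioms. Then, in each of $|E(G)|$ rounds, make the move from every pair of entries. Discard conclusions that are not in the table. The number of cost terms in an entry at most doubles in a round, apart from $n$ new terms, so all numbers have polynomial length.

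Consider the hierarchy from Definition~\ref{capture}. The triple of $\varphi_F$ is in the table for each non-empty cluster $F$, because $x(v)\ne0$ only if $v$ is split and has a neighbor outside $U$. By Lemma~\ref{moves} and induction, after $|F|$ rounds this entry is at most the subscript of $\varphi_F$. For $F=E_U$, the triple is $(\varnothing,0,\{b\})$ and the subscript is the cost of $U$. By Theorem~\ref{soundness}, the entry cannot be smaller than the optimal cost.
\end{proof}

\section{Networks on Surfaces}\label{surfaces}

In this section we construct the family $\cJ$ for a graph $H$ drawn on a surface. Surfaces are closed and connected, drawings have no crossings, and genus means Euler genus. For a set $\Omega$ of vertices, $H/\Omega$ is obtained by contracting each component of $H[\Omega]$ to one vertex.

\begin{definition}
A pair $(\Omega,M)$ of vertex sets is {\em $(k,r)$-shallow} if $H/\Omega$ has at most $k$ vertices, called {\em base points}, such that the image of each vertex of $\Omega\cup M$ is within distance $r$ of a base point.
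\end{definition}

\begin{theorem}\label{surface}
For all $g\ge0$ and $k,r\ge1$ there is $q$ with the following property. Given a graph $H$ drawn on a surface of genus at most $g$, one can compute in time $|V(H)|^{O(q)}$ a single family $\cJ$ that $q$-captures $(V(H)\setminus\Omega,M)$ for every $(k,r)$-shallow pair $(\Omega,M)$. If $g=0$, then $q=O(r\sqrt k)$.
\end{theorem}

The proof uses two known bounds. The first follows from Eppstein's bound on treewidth in terms of genus and diameter~\cite{epp}. The second is due to Demaine et al.~\cite{dfht}.

\begin{fact}\label{radius}
Suppose that each component of a graph of genus at most $g$ is covered by at most $k$ balls of radius $\rho\ge1$. Then the graph has treewidth $O((g+1)k\rho)$. If it is planar, then it has treewidth $O(\rho\sqrt k)$.
\end{fact}
Let $q-1$ be this bound for $\rho=3r+7$.

\subsection{Atoms}

Fix an arbitrary rooted spanning tree in each component of $H$.

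\begin{definition}
An {\em atom} is either a tree path from a vertex to one of its ancestors, possibly of length zero, or the subtree formed by a vertex and all of its descendants. The tree edges of an atom are its {\em inner edges}.
\end{definition}
A thin neighborhood of an atom on the surface is a disc. Consider the darts whose head is in the atom and whose edge is not an inner edge. They cross the boundary of this disc in a cyclic order. Cut the order anywhere to obtain the {\em list} of the atom.

\begin{definition}\label{family}
Family $\cJ$ consists of the following sets.
\begin{enumerate}
\item Choose at most $q$ atoms and at most $2q$ intervals in their lists. Select the darts in these intervals and, for some of the chosen atoms, all darts of inner edges. Delete the darts whose head is complete in the selection. Every set so obtained is in $\cJ$.
\item Fix an order of the inner edges of each atom. If $F$ is a single inner edge or an initial segment of this order, then $\partial_{V(H)}F$ is in $\cJ$.
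\end{enumerate}
\end{definition}
There are $O(|V(H)|^2)$ atoms, so $\cJ$ can be listed within the stated time. Note that $\cJ$ does not depend on $\Omega$ or $M$.

From now on, fix a $(k,r)$-shallow pair $(\Omega,M)$. Let $X=\Omega\cup M$ and $R=V(H)\setminus\Omega$.

\begin{lemma}\label{partition}
Set $R$ has a partition into atoms in which each vertex of $M\setminus\Omega$ is an atom by itself. Each of the other atoms spans a component of $H$, or is adjacent to $X$, or is adjacent to an atom that is adjacent to $X$.
\end{lemma}
\begin{proof}
Let $Y$ be the set of vertices outside $X$ that have a descendant in $X$. Each vertex of $Y$ chooses one child in $X\cup Y$. These choices partition $Y$ into paths that are atoms, and the lowest vertex of each path has a child in $X$.

The vertices outside $X\cup Y$ are closed under taking descendants. Partition them into maximal subtrees. Each subtree is a whole spanning tree, or its root has a parent in $X\cup Y$.
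\end{proof}

\subsection{The Hierarchy}

Build a graph $\Gamma$ as follows. Contract the components of $H[\Omega]$. Draw disjoint thin discs around the atoms of the partition. On the boundary of each disc, put a node at the crossing point of each dart of the list, and join consecutive nodes of the list along the boundary. Then erase the interior of the disc and put there a {\em hub} adjacent to all of these nodes. We call the hub together with this path the {\em fan} of the atom.

\begin{lemma}\label{gamma}
Graph $\Gamma$ has treewidth less than $q$.
\end{lemma}
\begin{proof}
Graph $\Gamma$ is drawn on the same surface as $H$. Hubs of adjacent atoms are at distance at most 3. Represent each base point by its contracted vertex or by the hub of its atom. By Lemma~\ref{partition}, each node of $\Gamma$ is within distance $3(r+2)+1$ of a base point, unless its component consists of the nodes of one fan. Such a component has radius at most 1. Fact~\ref{radius} applies.
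\end{proof}

Divide $E_R$ into {\em units}. The inner edges of an atom form one unit, possibly empty, which owns the hub. Every other edge of $E_R$ is a unit by itself and owns the one or two fan nodes on it. Two nodes owned by the same unit are adjacent.

Take a rooted tree decomposition of $\Gamma$ with bags of size at most $q$. By adding copies of bags, we may assume that each tree node has at most two children, and that each unit has its own leaf whose bag contains the nodes it owns. For a tree node $z$, let $F_z$ be the union of the units whose leaves are in the subtree rooted at $z$.

\begin{lemma}\label{border}
$\partial_RF_z\in\cJ$, and $F_z$ splits at most $q$ vertices of $M$.
\end{lemma}
\begin{proof}
Let $S$ be the bag of $z$. Call a fan node {\em low} if the leaf of its unit is in the subtree rooted at $z$, and {\em high} otherwise. If a low node is adjacent to a high node, then one of them is in $S$. Indeed, they share a bag, so one of them occurs both inside and outside that subtree.

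If an atom contains a split vertex, then its fan has both low and high nodes. The fan is connected, so it meets $S$. At most $q$ fans meet $S$. Since the vertices of $M\setminus\Omega$ are separate atoms, the second claim follows.

Choose the atoms whose fans meet $S$. Along the path of a fan, each change between low and high involves a node of $S$, and each node is involved in at most two changes. Thus, a path with $j$ nodes of $S$ has at most $j+1$ maximal low intervals. There are at most $2q$ such intervals in total. Select them, together with the darts of inner edges of the chosen atoms whose hub is low. This selects exactly the darts of $F_z$ with heads in the chosen atoms. Deleting complete heads leaves $\partial_RF_z$.
\end{proof}

To finish the proof of Theorem~\ref{surface}, take as clusters all sets $F_z$, as well as the single inner edges and the initial segments of inner edges of the atoms of the partition. These sets form a hierarchy on $E_R$. Lemma~\ref{border} applies to the sets $F_z$. The other clusters have all their ends in $R\setminus M$, and their borders are listed in item 2 of Definition~\ref{family}.

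\subsection{The Algorithm}

\begin{theorem}\label{surface algorithm}
For fixed $g$ and $k\ge1$, containment is solvable in polynomial time if $G$ has genus at most $g$ and $G[A]$ has at most $k$ components. For planar $G$, the time is $(nL)^{O(\sqrt k)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
A drawing can be found in linear time~\cite{mohar}. Let $W$ be the complement of the shelter from Lemma~\ref{few components}. The pair $(W,\nb_G(W))$ is $(k,1)$-shallow. Apply Theorem~\ref{surface} and Theorem~\ref{search}.
\end{proof}

The same algorithm solves a problem about circuits.

\begin{corollary}
Suppose that an acyclic circuit of AND and OR gates is drawn in the plane, with one input node per variable and all inputs on one face. For non-negative rational weights of variables, a satisfying assignment of minimum weight can be found in polynomial time.
\end{corollary}
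\begin{proof}
Put one initial adopter in that face, with influence 1 on every input. Give each wire influence 1 in its own direction, and let $b$ be the output. An input costs its weight under positive pressure. An AND gate costs $\infty$ under positive pressure, and an OR gate of fan-in $m$ costs $\infty$ under pressure at least $m$. All other costs are zero. If the inputs in a shelter of finite cost are set to true, then all of its members evaluate to true. Conversely, the true nodes of a satisfying assignment form a shelter whose cost is the weight of the assignment.
\end{proof}

\section{Networks Without an Apex Minor}\label{apex}

In this section we prove the first part of Theorem~\ref{main}. The {\em adhesion sets} of a tree decomposition are the intersections of adjacent bags. The {\em torso} of a bag is the graph induced on it, with its adhesion sets made into cliques.

A graph is {\em strongly $h$-almost-embeddable} if, after deleting at most $h$ {\em apex vertices}, it is a union of a graph $G_0$ and at most $h$ pairwise disjoint graphs, called {\em vortices}, such that:
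\begin{enumerate}
\item $G_0$ is drawn on a surface of genus at most $h$.
\item The vortices are assigned disjoint discs on the surface. The disc of a vortex meets $G_0$ only in vertices $x_1,\dots,x_m$, which lie on its boundary in this order. These are exactly the vertices that the vortex shares with $G_0$. The vortex has a path decomposition $(B_1,\dots,B_m)$ of width at most $h$ with $x_j\in B_j$.
\item Each neighbor of an apex vertex is an apex vertex or belongs to a vortex.
\end{enumerate}

\begin{fact}[Dvo\v{r}\'ak and Thomas~\cite{dt}]\label{structure}
For each apex graph there is $h$ such that every graph not containing it as a minor has a tree decomposition with strongly $h$-almost-embeddable torsos. The decomposition and this structure of its torsos can be found in polynomial time.
\end{fact}
The terminology and the formulation of the existence statement follow~\cite{djmmuw}. An earlier variant is in~\cite{dhk}. Below, ``bounded'' means bounded by a function of $h$.

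The plan is to represent each torso on a surface, with agents as connected sets that overlap only a little. We then apply Theorem~\ref{surface} to these representations.

\subsection{Sketches}

To keep the two graphs apart, we call vertices of the drawn graph {\em nodes}.

\begin{definition}\label{sketch}
A {\em sketch} of a graph $K$ consists of a simple graph $H$ drawn on a surface, a set of its nodes called {\em centers}, and a partition of $V(K)$ into {\em plain}, {\em special}, and {\em apex} vertices. Each non-apex vertex $v$ has a {\em territory} $T_v$, a non-empty connected set of nodes without centers. We require that:
\begin{enumerate}
\item the territory of a plain vertex is one node, which is in no other territory,
\item each node in the territory of a special vertex is adjacent to a center,
\item no apex vertex is adjacent to a plain vertex,
\item territories of adjacent non-apex vertices meet or are joined by an edge.
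\end{enumerate}
A sketch is {\em bounded} if the genus, the number of centers, the number of apex vertices, and the number of territories at each node are bounded.
\end{definition}

\begin{lemma}\label{first sketch}
A strongly $h$-almost-embeddable graph has a bounded sketch.
\end{lemma}
\begin{proof}
Start with $G_0$. As in~\cite{grohe}, add inside each disc the missing edges $x_jx_{j+1}$ and a center adjacent to all $x_j$. A vertex $v$ of a vortex is special and has territory $\{x_j\mid v\in B_j\}$. The other vertices of $G_0$ are plain and are their own territories.
\end{proof}

Three pairwise adjacent plain vertices form a {\em plain triangle}, which is a cycle in $H$. It is {\em empty} if this cycle separates the surface and one of its two open sides contains no node. Since $H$ is simple, that side is a face.

\begin{lemma}\label{clean}
For a graph $G$ as in Fact~\ref{structure}, one can compute in polynomial time a tree decomposition and, on each bag $\beta_t$, a graph $K_t\supseteq G[\beta_t]$ in which the adhesion sets are cliques. Each $K_t$ has bounded degeneracy and comes with a bounded sketch in which all plain triangles are empty.
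\end{lemma}
\begin{proof}
Start with the torsos and their sketches from Lemma~\ref{first sketch}. As long as one of the graphs $K$ has a non-empty plain triangle $\Delta$, cut its surface along $\Delta$ and cap the holes with discs. We use the standard properties of this operation~\cite{mt}.

\noindent{\em Case I:} $\Delta$ does not separate the surface. The new surface is connected and has smaller genus. Each node of $\Delta$ has two copies. Make the six copies centers and the three vertices apex vertices. Make special every plain vertex whose node is adjacent to a copy. The result is a sketch of $K$.

In the remaining cases, $\Delta$ separates the surface. Each territory other than those of $\Delta$ lies on one side. Let $V_1$ and $V_2$ be the sets of vertices with territories on the two sides, and let $Z$ be the set of apex vertices. By item 4 of Definition~\ref{sketch}, no edge joins $V_1$ to $V_2$.

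\noindent{\em Case II:} one side, say the first, contains no center. By items 2 and 3, all vertices of $V_1$ are plain and have no neighbors in $Z$. Replace $K$ by $K[V_1\cup\Delta]$ and $K[V_2\cup\Delta\cup Z]$, each sketched on its capped side.

\noindent{\em Case III:} both sides contain centers. Make $\Delta\cup Z$ a clique and replace $K$ by the two graphs induced on $V_i\cup\Delta\cup Z$. In each cap put a new center adjacent to the nodes of $\Delta$, and make these three vertices special. Neither sketch has more centers than the old one.

In Cases II and III, the bag is replaced by two adjacent bags, whose intersection is a clique. Each old adhesion set is a clique and so lies in one of the two. We attach the corresponding neighbor there.

After the step, $\Delta$ is empty or is no longer plain. Every other plain triangle survives in at most one of the resulting graphs, and it stays empty if it was empty. No plain triangle is created. Hence, there are polynomially many steps.

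The genus and the number of territories at a node never grow. The numbers of centers and apex vertices grow only in Case I, which occurs at most $h$ times in the history of any graph. Thus, the sketches are bounded. Finally, each edge of $K_t$ comes from $G_0$, comes from a vortex, or has an apex end. Each of these three kinds of edges forms a graph of bounded degeneracy, and so does their union.
\end{proof}

\subsection{Layouts}

Next, we enlarge the territories so that each clique has a meeting place.

\begin{definition}\label{layout}
A {\em $c$-layout} of $K$ is a graph $H$ drawn on a surface of genus at most $c$, with a non-empty connected territory $T_v$ for every vertex $v$ of $K$, such that:
\begin{enumerate}
\item each node is in at most $c$ territories,
\item the territories of the vertices of each clique have a common node,
\item for each $k$ and each $W\subseteq V(K)$ that induces at most $k$ components, there is a set $\Omega$ of nodes, disjoint from the territories of vertices outside $W$, such that $(\Omega,M)$ is $(k+c,5)$-shallow, where $M=\bigcup_{v\in\nb_K(W)}T_v$.
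\end{enumerate}
\end{definition}

\begin{lemma}\label{layout lemma}
For a bounded $c$, a $c$-layout of each graph $K=K_t$ from Lemma~\ref{clean} can be computed in polynomial time.
\end{lemma}
\begin{proof}
Suppose first that four plain vertices are pairwise adjacent. The empty sides of their four triangles fill a neighborhood of each of their nodes and edges. Hence, the closures of these sides cover the surface. Then all other vertices of $K$ are apex vertices, and $K$ has bounded size. A single node that belongs to all territories is a layout, with $\Omega=\varnothing$.

Otherwise, call a vertex {\em far} if it and all of its neighbors are plain, and {\em near} if it is not far. Modify the sketch in three steps.

First, for each plain triangle, put in its empty side a new node adjacent to its three nodes. For each two adjacent plain vertices, put next to their edge a new node adjacent to both ends. Call all of these {\em meeting nodes}.

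Second, create a center if there is none, and join the centers by a path, using one new handle for each missing edge. Let the territory of each apex vertex be the set of centers. Call the territories at this moment {\em original}. Original territories of adjacent vertices meet or are joined by an edge. Those of near vertices consist of nodes within distance 2 of a center.

Third, add each meeting node to the territories of its two or three vertices. Order the near vertices so that each has boundedly many later neighbors. Add the original territory of each near vertex to the territories of its later near neighbors.

Territories are connected, and item 1 of Definition~\ref{layout} holds. A clique of two or three plain vertices has a meeting node. A clique with a non-plain vertex consists of near vertices, and the original territory of its first vertex is common to all. This proves item 2.

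For item 3, let $\Omega$ consist of the original nodes of the far vertices in $W$. None of these nodes is in a second territory. As base points take the centers and the images of those components of $K[W]$ that contain only far vertices. Any other vertex of $H/\Omega$ that comes from $\Omega$ is adjacent to the original node of a near plain vertex, so it is within distance 3 of a center. Hence, the original node of each far vertex in $\nb_K(W)$ is within distance 4 of a base point. Original territories of near vertices are within distance 2, and meeting nodes add at most 1.
\end{proof}

\subsection{Assembling the Hierarchy}

\begin{lemma}\label{assembly}
Fix $k$ and an excluded apex graph. There is a constant $q'$ such that, for each $G$ without this minor, one can compute in polynomial time a family $\cJ$ that $q'$-captures $(V\setminus W,\nb_G(W))$ whenever $G[W]$ has at most $k$ components.
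\end{lemma}
\begin{proof}
Root the decomposition from Lemma~\ref{clean} and take the layouts from Lemma~\ref{layout lemma}. By items 1 and 2 of Definition~\ref{layout}, adhesion sets have size at most $c$. Let $\alpha_t$ be the adhesion set between $t$ and its parent, empty for the root.

Assign each edge of $G$ to one bag that contains both of its ends. Let $E(t)$ be the set of edges assigned to $t$ and its descendants. Partition $E(t)$ into {\em items}: one for each edge assigned to $t$, and the set $E(t')$ for each child $t'$. The {\em clique} of an item is the pair of ends of the edge or the set $\alpha_{t'}$, respectively. By the definition of a tree decomposition:
\begin{enumerate}
\item[(a)] an agent of $\beta_t$ with an edge in an item belongs to the clique of this item,
\item[(b)] an agent outside $\beta_t$ with an edge in an item has all of its edges in this item,
\item[(c)] an agent of $\beta_t\setminus\alpha_t$ has all of its edges in $E(t)$.
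\end{enumerate}
For each item $i$, add to the layout of $K_t$ an edge $\ell_i$ that joins a new leaf to a common node of the territories of its clique. Call the result $H_t$. Let $q$ and $\cJ_t$ be given by Theorem~\ref{surface} for $H_t$, with parameters $c$, $k+c$, and $5$.

Now fix $W$, and let $U=V\setminus W$ and $W_t=W\cap\beta_t$. Since adhesion sets are cliques, $W_t$ induces at most $k$ components in $K_t$. Take $\Omega_t$ and $M_t$ for $W_t$ from Definition~\ref{layout}, and let $R_t=V(H_t)\setminus\Omega_t$. Theorem~\ref{surface} gives a hierarchy on $E_{R_t}$, and this set contains all edges $\ell_i$. For each of its clusters $F$, put
$$
\widehat F=E_U\cap\bigcup\{i\mid \ell_i\in F\}.
$$
The sets $\widehat F$, taken over all $t$, form a hierarchy on $E_U$. Indeed, the map $F\mapsto\widehat F$ preserves disjoint unions. To divide $\widehat F$, descend from $F$ until both parts have non-empty images. If this reaches the single edge $\ell_i$ of an item $E(t')$, continue with the top cluster of $t'$, whose image is the same set $E_U\cap E(t')$.

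Consider one cluster $F$ at $t$. By (b), all agents split by $\widehat F$ are in $\beta_t$. Call an agent of $\beta_t$ {\em touched} if its territory contains a node split by $F$. At most $q$ nodes of $M_t$ are split, so
\begin{equation}\label{touched}
\mbox{at most $cq$ agents of $\nb_{K_t}(W_t)$ are touched.}
\end{equation}

Let $v\in U\cap\beta_t$. Its territory is a connected subset of $R_t$. At a split node, the border $\partial_{R_t}F$ tells which edges are in $F$. At any other node of $R_t$, either all edges are in $F$ or none is.

\noindent{\em Case I:} $v$ is touched. Starting from a split node and moving along $T_v$, we determine from $\partial_{R_t}F$ which edges at the nodes of $T_v$ are in $F$. By (a), this determines which edges at $v$ are in $\widehat F$.

\noindent{\em Case II:} $v$ is not touched. Then $F$ contains all or none of the edges at the nodes of $T_v$. By (a) and (c), if $\widehat F$ splits $v$, then $v\in\alpha_t$ and the edges at $v$ in $\widehat F$ are exactly those in $E(t)$.

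Thus, $\partial_U\widehat F$ can be computed from four objects: the index $t$, the set $\partial_{R_t}F\in\cJ_t$, the set of touched agents in $W$, and the set of untouched agents split by $\widehat F$. The last two sets have sizes at most $cq$ and $c$. Let $\cJ$ collect the results of this computation for all such quadruples, ignoring those for which it fails. There are polynomially many, and they can be listed without knowing $W$.

It remains to count the split agents $v$ that have a neighbor $u\in W$. By~(\ref{touched}) and Case II, at most $cq+c$ of them are in $\nb_{K_t}(W_t)$. Let $v$ be any other one, and let $C$ be the component of $G[W]$ that contains $u$. Then $u\notin\beta_t$. Hence, $u$ lies beyond some tree edge $tt'$, and $v$ is in the clique $\beta_t\cap\beta_{t'}$. Set $C$ misses this clique, since $v\notin\nb_{K_t}(W_t)$. Therefore, $C$ lies entirely beyond $tt'$, and so $C$ determines $t'$. This leaves at most $kc$ agents, and we can take $q'=c(q+k+1)$.
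\end{proof}

By Lemma~\ref{few components}, Lemma~\ref{assembly}, and Theorem~\ref{search}, containment is solvable in polynomial time on these graphs when $G[A]$ has at most $k$ components. With Lemma~\ref{reduction}, this proves the first part of Theorem~\ref{main}.

\section{The Remaining Cases}\label{remaining}

\subsection{Upper Bounds}

\begin{lemma}
Deciding $A\rhd^-_pB$ is in coNP, and deciding $A\rhd^+_pB$ is in NP. On a minor-closed class that omits a planar graph, both problems are polynomial for arbitrary $A$.
\end{lemma}
\begin{proof}
By Lemma~\ref{reduction}, a target and a shelter certify that $A\rhd^-_pB$ fails.

For promotion, let $c^+_v(x)$ be the least $s\ge0$ with $\lambda(v)s+x\ge\theta(v)$, or $\infty$ if there is none. Then $A\rhd^+_pB$ holds exactly when some function $\tau:V\to\{0,\dots,n,\infty\}$, finite on $B$, satisfies
$$
\sum_{v\notin A,\ \tau(v)<\infty}c^+_v\Big(\sum_{u:\,\tau(u)<\tau(v)}w(u,v)\Big)\le p.
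$$
In one direction, take the adoption times of a successful campaign. In the other, spend the displayed amounts and use induction on $\tau$.

A minor-closed class that omits a planar graph has bounded treewidth~\cite{rs}. There, both costs are minimized by the usual dynamic program, as in~\cite{bhln}. For each agent of a bag, the state records its membership in $U$, or its value of $\tau$, and its pressure along the edges processed so far. An agent is charged when it leaves the bag. There are polynomially many states.
\end{proof}

\subsection{Lower Bounds}

We reduce from the NP-complete question of whether a connected plane graph $P$ with at least one edge has a vertex cover of size at most $m$, where $m\ge1$~\cite{gjs}. Both reductions have an agent for each vertex, edge, and face of $P$. An edge agent is adjacent only to its ends and its incident faces, so these agents form a planar graph. Unspecified influence values and propensities are zero.

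\begin{lemma}
Deciding $A\rhd^-_pb$ is coNP-hard on apex graphs with $|A|=1$, and on planar graphs with unrestricted $A$.
\end{lemma}
\begin{proof}
Add an initial adopter $a$. For each vertex $u$, let $w(a,u)=2$, $\theta(u)=1$, and $\lambda(u)=-1$. An edge agent has threshold 2 and receives influence 1 from each end and 2 from each incident face. A face agent has threshold 1 and receives influence 1 from each of its edges. Let $b$ be any face.

Vertex $u$ stays out exactly when $s(u)>1$. Thus, budget $m+1/2$ can keep out any $m$ vertices, but not more. If the vertices that stay out form a vertex cover, then no edge or face adopts. Otherwise, some edge adopts, and then all faces do, because the dual graph is connected. Hence, $a\rhd^-_{m+1/2}b$ holds exactly when $P$ has no vertex cover of size at most $m$.

For the planar version, replace $a$ by a separate pendant adopter at each vertex.
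\end{proof}

This completes the proof of Theorem~\ref{main}. Only the last column of the table remains.

\begin{lemma}
Deciding $\varnothing\rhd^+_pb$ is NP-hard on planar graphs.
\end{lemma}
\begin{proof}
Take a spanning tree of the dual graph, rooted at a face $b$. For each face $f\ne b$, let $e_f$ be the edge that leads to its parent. Vertices have threshold 1 and propensity 1. Every edge receives influence 1 from each end. Edge $e_f$ also receives influence 2 from $f$ and has threshold 3. All other edges have threshold 1. A face receives influence 1 from each of its edges except the one leading to its parent, and its threshold is the number of these edges.

By induction along the tree, $b$ adopts exactly when every edge has an adopting end. Vertex $u$ adopts exactly when $s(u)\ge1$. Hence, $\varnothing\rhd^+_mb$ holds exactly when $P$ has a vertex cover of size at most $m$.
\end{proof}

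\section{Conclusion}\label{conclusion}

The two influence relations of Naumov and Tao have similar axioms, but for localized outbreaks they differ in complexity. Assume that P $\ne$ NP, that thresholds are positive, and that influence values are unary. Then, among minor-closed classes, promotion is tractable exactly when a planar graph is omitted. Prevention from a bounded number of connected groups is tractable exactly when an apex graph is omitted.

Three questions remain open. We do not know whether the degree of the polynomial must grow with $k$. We do not know whether the method extends from protecting one agent to minimizing the number of adopters. Finally, we do not know how well the hard cases can be approximated on planar networks.

\end{document}
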